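# Randomized reweighting for finding sparse solutions over arbitrary dictionaries: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of sparse solutions to the convex constraint $\|Ax-b\|\le\delta$ when nothing is assumed about the $n$ columns of $A$. The vector $b$ is a noisy combination of $k$ unknown, arbitrarily chosen columns. Its coefficients are slightly random: each has a bounded density given the others and the noise, as happens after a small random relative perturbation. We define a randomized reweighting algorithm, based on a non-separable concave approximation of the zero-norm, that takes expected polynomial time in real arithmetic. Suppose that the perturbation size and the failure probability are fixed, and that the signal-to-noise ratio is at most exponential in a power of $n$. Then, for every fixed $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$, the algorithm finds a vector with residual at most $(1+\varepsilon)\delta$ and $O(k^{O(\ln(1/\alpha))}n^{\alpha})$ non-zero components. If $k=n^{o(1)}$, it needs only $n^{o(1)}$ components. In the same model, sparse linear regression with any design and any support of size $n^{o(1)}$ is solvable in polynomial time from $n^{o(1)}$ observations.

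**Keywords:** zero-norm; concave programming; iterative reweighting; sparse linear regression; smoothed analysis

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}\ \|x\|_0\qquad\text{s.t.}\quad \|Ax-b\|\le\delta, \tag{1}$$

where $A\in R^{m\times n}$ is a dictionary with non-zero columns $a_1,\dots,a_n$, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_0$ counts the non-zero components of $x$. In signal processing, (1) asks for a short representation of a noisy signal. In statistics it is best subset selection. In both fields the columns are often highly correlated.

Problem (1) is NP-hard [18] and hard to approximate [10]. In practice the zero-norm is replaced by the $\ell_1$ norm [3] or by a separable concave function [16]. Rinaldi [19] developed the concave approach for convex constraints, using a Frank–Wolfe method that permanently eliminates null variables. His experiments on (1) gave much sparser solutions than $\ell_1$ minimization, but his theory yields only stationarity, and he pointed out the lack of a global guarantee.

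The known guarantees for convex, concave and greedy methods rely on properties of $A$, such as restricted isometry or bounded sparse condition numbers [1,3,23]. See [15] on the difficulty of improving this dependence. Some structured classes of ill-conditioned matrices can also be handled [13,14].

For a general dictionary and a $k$-sparse solution, one can enumerate supports in time $n^{O(k)}$. One can also keep each column with probability $n^{-c/k}$, which preserves the support with probability $n^{-c}$ but leaves about $n^{1-c/k}$ columns. Whether anything substantially better is possible is a basic open question in sparse regression.

The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos [4]. For every design of at most exponential condition number, they solve sparse regression in polynomial time from $\mathrm{poly}(k,\log n,1/\varepsilon)$ observations, provided that the *support* is drawn at random.

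Here both the dictionary and the support are arbitrary. In the spirit of smoothed analysis [2,20], we ask only for a little randomness in the *values* of the coefficients.

**ASSUMPTION 1** *We have $b=A\bar x+\xi$, where $(\bar x,\xi)$ is a random pair and $\bar x$ vanishes outside a fixed set $S$ with $|S|\le k$. There are numbers $\phi\ge1$ and $\rho_i>0$, $i\in S$, such that each $\bar x_i$, $i\in S$, has a density at most $\phi/\rho_i$ conditionally on $\xi$ and on the other components of $\bar x$.*

Our guarantees hold on the event

$$G=\{\,|\bar x_i|\le\rho_i\ \text{ for all } i\in S,\quad \|\xi\|\le\delta\,\}.$$

For instance, take any $k$-sparse $x^0$ and any fixed $\xi$ with $\|\xi\|\le\delta$. Let $\bar x_i=x_i^0(1+u_i)$, with the $u_i$ independent and uniform on $[-1/\phi,1/\phi]$. Then Assumption 1 holds with $\rho_i=2|x^0_i|$, and $G$ is certain. Independent centred Gaussian coefficients with arbitrary variances are also covered. The algorithm knows neither $S$ nor the $\rho_i$.

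Our main result is Theorem 1. Suppose that $\phi$, the accuracy $\varepsilon$ and the failure probability are fixed, and that $\max_i\rho_i\|a_i\|/\delta\le\exp(n^{O(1)})$. For any fixed $\alpha\in(0,1/2]$, we compute in expected polynomial time a vector $\hat x$ with

$$\|A\hat x-b\|\le(1+\varepsilon)\delta,\qquad \|\hat x\|_0=O\big(k^{O(\ln(1/\alpha))}\,n^{\alpha}\big).$$

If $k=n^{o(1)}$, we obtain $\|\hat x\|_0=n^{o(1)}$.

To our knowledge, no polynomial-time method was known to guarantee even $n^{0.99}$ components for unbounded $k$ on all dictionaries and all supports in the presence of noise, with or without random coefficients. The result is incomparable with [4], which allows worst-case values and has a better bound but needs a random support. Lattice methods can exploit generic real numbers [11], but they require extremely small noise.

Several ingredients are borrowed.

- The matrix $H(\gamma)$ below is the one used in sparse Bayesian learning [21,22].
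- Rescaling columns to prescribed leverages goes back to Forster [9], and was used for robust estimation in [7,12].
- The rounding identity of Proposition 2 is known from determinantal sampling [6,17].
- Adding noise to limit what an adaptive procedure learns about its data is the principle of [8].

The new step is Proposition 3. It shows that, if the noise level decreases by heavy-tailed random factors, evidence that a column is *present* accumulates much faster than information about its *coefficient*.

Section 2 introduces the concave formulation, and Section 3 proves the probabilistic result just mentioned. In Section 4, we define the algorithm and analyse it when all $\rho_i$ equal one. Section 5 removes this restriction. Section 6 gives consequences for exact recovery and regression, and discusses the limits of the approach.

## 2. A concave formulation adapted to the dictionary

Random coefficients do not by themselves make the usual methods work.

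**Example 1** Let $g_1,\dots,g_p$ and $g'_1,\dots,g'_p$, $p\ge2$, be the unit vertices of two regular simplices centred at the origin. Let their spans be orthogonal to each other and to the coordinate vectors $e_1,e_2$. Put $u=(3e_1+\sqrt3e_2)/4$ and $v=(\sqrt3e_1+3e_2)/4$. Take the $n=2p+2$ unit columns

$$e_1,\quad e_2,\quad u+g_j/2,\quad v+g'_j/2\qquad(j=1,\dots,p),$$

and let $b=\bar x_1e_1+\bar x_2e_2$ with $\bar x_1,\bar x_2\in[0.9,1.1]$.

Every solution of $Ax=b$ is constant on each of the two families. The vector $b$ is a positive combination of $u$ and $v$, whose coordinate sums are equal and exceed one. Hence the unique $\ell_1$ solution uses all $n-2$ columns of the two families, and neither $e_1$ nor $e_2$. These $n-2$ columns are linearly independent, so a method that then eliminates the null variables cannot improve the solution.

We therefore work with a function that accounts for dependencies among the columns. For $\gamma\in[0,\infty]^n$, define the symmetric matrix $H(\gamma)$ by

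$$v^TH(\gamma)v=\min_{z\in R^n}\ \|v-Az\|^2+\sum_{j=1}^n\frac{z_j^2}{\gamma_j}. \tag{2}$$

Here $\gamma_j=0$ forces $z_j=0$, and $\gamma_j=\infty$ leaves $z_j$ free. For finite $\gamma$ we have $H(\gamma)=(I+\sum_j\gamma_ja_ja_j^T)^{-1}$. Set

$$\nu_j^2=a_j^TH(\gamma)a_j,\qquad \tau_j=\gamma_j\nu_j^2\quad(\gamma_j<\infty),$$

and, for finite $\gamma$,

$$d(\gamma)=\sum_{j=1}^n\tau_j=m-\operatorname{tr}H(\gamma). \tag{3}$$

The function $d$ is concave, since the trace of the inverse is convex. For orthonormal columns it equals $n-\sum_j(1+\gamma_j)^{-1}$. Up to rescaling and a constant, this is formulation (11) of [19] with $p=1$.

**PROPOSITION 1** *Let $H=H(\gamma)$.*

(i) *We have $0\preceq H\preceq I$, and $H$ is non-increasing in each $\gamma_j$.*

(ii) *Let $\gamma_j<\infty$, and let $H_0,H_\infty$ be obtained by replacing $\gamma_j$ with $0$ and $\infty$. Then $0\le\tau_j<1$ and $H=(1-\tau_j)H_0+\tau_jH_\infty$.*

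(iii) *If $\gamma$ is finite, then $\sum_j\gamma_j(a_j^THv)^2\le v^THv$ for all $v$.*

*Proof* Part (i) is immediate from (2).

For (ii), let $c=a_j^TH_0a_j$. If $c=0$, the three matrices coincide and $\tau_j=0$. Otherwise, minimizing over $z_j$ last in (2) gives

$$H=H_0-\frac{\gamma_j}{1+\gamma_jc}H_0a_ja_j^TH_0,\qquad H_\infty=H_0-\frac1cH_0a_ja_j^TH_0 .$$

Thus $\tau_j=\gamma_jc/(1+\gamma_jc)$, and (ii) follows.

The sum in (iii) equals $v^TH(H^{-1}-I)Hv\le v^THv$. ■

A finite $\gamma$ is turned into a support by the following **random elimination**. For $j=1,\dots,n$ in turn, compute the current value of $\tau_j$. Set $\gamma_j=\infty$ with probability $\tau_j$, and $\gamma_j=0$ otherwise. Return $T=\{j:\gamma_j=\infty\}$. We write $V_T$ for the span of the columns indexed by $T$.

**PROPOSITION 2** *For every finite $\gamma$ and every $v\in R^m$,*

$$E|T|=d(\gamma),\qquad E\,\operatorname{dist}(v,V_T)^2=v^TH(\gamma)v .$$

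*Proof* By Proposition 1(ii), the successive matrices $H$ form a martingale. Hence $P(j\in T)=\gamma_ja_j^TH(\gamma)a_j$, where $\gamma$ is the initial vector. By (2), the last matrix is the orthogonal projection onto $V_T^\perp$. ■

It therefore suffices to find a point $\gamma$ at which both $d(\gamma)$ and $(A\bar x)^TH(\gamma)A\bar x$ are small.

## 3. Adaptive Gaussian observations: a new result

A reweighting method raises $\gamma_j$ when $a_j$ is correlated with $b$ in the metric $H(\gamma)$. For a fixed metric, a random coefficient $\bar x_i$ makes it unlikely that $a_i^THb$ nearly vanishes. The difficulty is that later metrics depend on $b$, and in an arbitrary dictionary they may produce exactly this cancellation. We control the effect by showing the method only noisy copies of $b$.

Fix a real number $r\ge2$ and set

$$F=e^{r},\qquad h=\sqrt{20r},\qquad Q=2000r,\qquad \beta=\frac1{\ln Q},\qquad\psi=\frac\beta6. \tag{4}$$

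Note that $\beta<1/8$ and $Q^{-\beta}=1/e$. Define

$$\omega(q,y)=\begin{cases}1& q<Q,\\ F& q\ge Q,\ |y|\ge h,\\ 1/2& q\ge Q,\ |y|<h.\end{cases} \tag{5}$$

**PROPOSITION 3** *Let $b=Xa+c$, where $a\ne0$ and $c$ are fixed vectors and $X\sim N(0,1)$. Let $\sigma_0\ge\|a\|$, $\lambda_0=1$ and $w_0>0$. For $t=1,2,\dots$, suppose that:*

(1) *$H_t$ is a positive definite matrix determined by $(\sigma_l,b^l)_{1\le l<t}$, and $I\succeq H_1\succeq H_2\succeq\cdots$;*

(2) *$\sigma_t^2=\sigma_{t-1}^2U_t^{1/\beta}$, where $U_t$ is a fresh uniform variable on $(0,1)$;*

(3) *$b^t=b+\sigma_t\zeta^t$, where $\zeta^t$ is a fresh $N(0,H_t^{-1})$ vector.*

*Put $\nu_t^2=a^TH_ta$ and*

$$q_t=\frac{\nu_t^2}{\sigma_t^2\lambda_{t-1}},\quad y_t=\frac{a^TH_tb^t}{\sigma_t\nu_t},\quad \lambda_t=(1+q_t)\lambda_{t-1},\quad w_t=\omega(q_t,y_t)\,w_{t-1}. \tag{6}$$

*Then, for every $u\ge1$,*

$$P\Big(\exists t:\ w_t\le F^2\ \text{ and }\ \lambda_t^{\psi}>e^4u\,w_0^{-2/r}\Big)\le\frac1u .$$

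*Proof* Let $\mathcal F_t$ be generated by $(\sigma_l,b^l)_{1\le l\le t}$. We show that $\Phi_t=\lambda_t^\psi w_t^{-2/r}$ is a supermartingale.

By (6),

$$\lambda_t=1+\sum_{l\le t}\nu_l^2/\sigma_l^2. \tag{7}$$

Given $\mathcal F_{t-1}$ and $\sigma_t$, the density of $X$ at $x$ is proportional to

$$e^{-x^2/2}\prod_{l<t}\exp\Big(-\frac{(b^l-xa-c)^TH_l(b^l-xa-c)}{2\sigma_l^2}\Big).$$

So $X$ is conditionally Gaussian with variance $1/\lambda_{t-1}$. Now

$$y_t=\frac{\nu_t}{\sigma_t}X+\frac{a^TH_tc}{\sigma_t\nu_t}+\frac{a^TH_t\zeta^t}{\nu_t}.$$

Under the same conditioning, the second term is constant and the third is an independent standard Gaussian. Hence $y_t$ is conditionally Gaussian with variance $1+q_t$.

If $q_t\ge Q$, then whatever the mean of $y_t$ is, the event $|y_t|<h$ has conditional probability at most $2h/\sqrt{2\pi Q}<0.08$. In that case

$$E\big[\omega(q_t,y_t)^{-2/r}\mid\mathcal F_{t-1},\sigma_t\big]\le e^{-2}+2\cdot0.08<\tfrac13 .$$

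Since $(1+q_t)^\psi\ge1$, we obtain

$$E[\Phi_t/\Phi_{t-1}\mid\mathcal F_{t-1}]\le E[(1+q_t)^\psi\mid\mathcal F_{t-1}]-\tfrac23P(q_t\ge Q\mid\mathcal F_{t-1}). \tag{8}$$

Write $q_t=\bar q\,U_t^{-1/\beta}$, where $\bar q=\nu_t^2/(\sigma_{t-1}^2\lambda_{t-1})$ is $\mathcal F_{t-1}$-measurable. We have $\bar q\le1$. For $t=1$ this follows from $\nu_1\le\|a\|\le\sigma_0$. For $t>1$ it follows from $\nu_t\le\nu_{t-1}$ and (7). Therefore

$$P(q_t\ge v\mid\mathcal F_{t-1})\le(\bar q/v)^\beta\quad\text{for all }v>0,$$

with equality at $v=Q$. The last term of (8) thus equals $-\frac{2}{3e}\bar q^{\,\beta}$. For the first term,

$$
\begin{aligned}
E[(1+q_t)^\psi\mid\mathcal F_{t-1}]&\le1+\bar q^{\,\beta}\int_0^\infty\psi(1+v)^{\psi-1}v^{-\beta}\,dv\\
&\le1+\bar q^{\,\beta}\Big(\frac{\psi}{1-\beta}+\frac{\psi}{\beta-\psi}\Big)\le1+\bar q^{\,\beta}\Big(\frac1{42}+\frac15\Big),
\end{aligned}
$$

where we split the integral at $v=1$. As $\frac1{42}+\frac15<\frac2{3e}$, the right-hand side of (8) is at most one.

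Finally, $w_t\le F^2$ implies $\Phi_t\ge e^{-4}\lambda_t^\psi$. So the event in the statement forces $\Phi_t>u\Phi_0$ for some $t$, and Proposition A1 applies. ■

The number $\lambda_t$ measures how precisely the observations determine $X$. Proposition 3 says that the weight $w_t$ climbs from $1/n$ to $1$ while this precision grows by only $n^{O(\ln r/r)}$. The random jumps of $\sigma_t$ matter here. With a predictable schedule, the metrics could keep $q_t$ near one, and $\lambda_t$ would grow exponentially while $w_t$ stayed fixed.

## 4. The randomized reweighting algorithm

The algorithm runs the recursion (6) for all columns at once. It raises $\gamma_j$ until the leverage $\tau_j$ reaches the weight $w_j$, or until $a_j$ has become negligible in the current metric.

### 4.1 *Randomized reweighting (RR) algorithm*

The data are $A$, $b$, the parameter $r$, and a final noise level $\sigma_*>0$.

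(1) Set $\sigma_0=\max_j\|a_j\|$. For all $j$, set $\gamma_j=1/(n\sigma_0^2)$, $w_j^0=1/n$ and $\lambda_j^0=1$. Set $t=1$.

(2) While some $j$ has $\nu_j>\sigma_*$ and $\tau_j<w_j^{t-1}$, double $\gamma_j$ for the smallest such $j$. Denote the resulting quantities by $\gamma^t,H_t,\nu_j^t,\tau_j^t$.

(3) Draw $U_t$ uniformly in $(0,1)$ and set $\sigma_t^2=\sigma_{t-1}^2U_t^{1/\beta}$.

(4) Draw $\zeta^t\sim N(0,H_t^{-1})$ and set $b^t=b+\sigma_t\zeta^t$. For every $j$, compute $q_j^t,y_j^t,\lambda_j^t,w_j^t$ by (6) with $a=a_j$.

(5) If $\sigma_t\ge\sigma_*$, increase $t$ by one and go to Step 2.

(6) Otherwise, obtain $T$ by random elimination from $\gamma^t$. Return $T$ and a minimizer $\hat x$ of $\|Ax-b\|$ among the vectors supported on $T$.

We denote the last iteration by $t_*$ and put $\bar w_j^t=\max_{0\le l\le t}w_j^l$. We say that column $j$ is *tested* at iteration $t$ if $q_j^t\ge Q$. Step 4 of the last iteration does not affect the output, but it is used in the analysis.

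Running times are counted in real arithmetic. Elementary functions and draws of uniform or Gaussian variables have unit cost.

**PROPOSITION 4** *For every $b$, the following hold.*

(i) *If $t<t_*$ and column $j$ is tested at iteration $t$, then $w_j^{t-1}\le\tau_j^t<1$.*

(ii) *We have $w_j^t\le F$ for $t<t_*$, and $w_j^{t_*}\le F^2$.*

(iii) *We have $\tau_j^t\le2\bar w_j^{t-1}$ for $1\le t\le t_*$.*

(iv) *We have $E\sum_{1\le t<t_*}\sigma_t^{-2}\le\sigma_*^{-2}$.*

(v) *The expected running time is polynomial in $m$, $n$, $r$ and $\ln(2+\sigma_0/\sigma_*)$.*

*Proof* A column tested at $t<t_*$ has $(\nu_j^t)^2\ge Q\sigma_t^2>\sigma_*^2$. The exit condition of Step 2 and Proposition 1(ii) then give (i).

A weight changes only when its column is tested, and then by a factor at most $F$. So (i) implies (ii).

Initially $\tau_j\le\gamma_j\|a_j\|^2\le1/n$. By Proposition 1(i), doubling $\gamma_j$ at most doubles $\tau_j$ and increases no other leverage. It occurs only when $\tau_j<w_j^{t-1}$. This proves (iii).

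The points $\ln(\sigma_0^2/\sigma_t^2)$, $t\ge1$, form a Poisson process of rate $\beta$. Hence

$$E\sum_{1\le t<t_*}\sigma_*^2/\sigma_t^2\le\beta\int_0^\infty e^{-v}\,dv\le1,$$

which is (iv). Also $Et_*=1+\beta\max\{0,\ln(\sigma_0^2/\sigma_*^2)\}$.

Finally, $\gamma_j$ is doubled only when $\gamma_j<F/\sigma_*^2$, and it never decreases before Step 6. So it is doubled $O(r+\ln n+\ln(2+\sigma_0/\sigma_*))$ times in all. This proves (v). ■

### 4.2 *Analysis for unit scales*

In this subsection Assumption 1 holds with $\rho_i=1$ for all $i\in S$. Given $\varepsilon,\eta\in(0,1]$, we set

$$\Lambda=\Big(\frac{5e^4k\phi\,n^{2/r}}{\eta}\Big)^{1/\psi},\qquad\sigma_*^2=\frac{\eta\,\varepsilon^2\delta^2}{k^2\Lambda}. \tag{9}$$

Let $B$ be the event that $\lambda_i^{t_*}\le\Lambda$ for all $i\in S$. We first show that the algorithm learns little about each coefficient.

**PROPOSITION 5** *We have $P(G\setminus B)\le\eta$.*

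*Proof* Fix $i\in S$. Condition on $\xi$ and on the other components of $\bar x$, so that $b=\bar x_ia_i+c$ with $c$ fixed. Let $p(x)$ be the probability, over the draws of the algorithm, that $\lambda_i^{t_*}>\Lambda$ on the input $b=xa_i+c$.

The matrices $H_t$ are non-increasing, and each depends only on earlier noise levels and observations. Extend the sequence by $H_t=H_{t_*}$ for $t>t_*$. Apply Proposition 3 with $w_0=1/n$ and $u=5k\phi/\eta$. Together with Proposition 4(ii), it gives

$$\int p(x)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx\le\frac{\eta}{5k\phi}.$$

The conditional density of $\bar x_i$ is at most $\phi$. So the conditional probability that $|\bar x_i|\le1$ and $\lambda_i^{t_*}>\Lambda$ is at most

$$\phi\int_{-1}^1p(x)\,dx\le\phi\sqrt{2\pi e}\,\frac{\eta}{5k\phi}\le\frac\eta k.$$

A union bound over $i\in S$ completes the proof. ■

The same event $B$ also limits the total weight that all the columns can acquire.

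**PROPOSITION 6** *We have*

$$E\big[d(\gamma^{t_*})\,\mathbf 1_{G\cap B}\big]\le\frac{F^2k^2\Lambda}{\eta\,\varepsilon^2}.$$

*Proof* Fix a realization of $(\bar x,\xi)$ in $G$. All expectations below are over the draws of the algorithm.

Call iteration $t$ *regular* if $t<t_*$ and $\lambda_i^t\le\Lambda$ for all $i\in S$. The regular iterations form an initial segment $1,\dots,t'$, possibly empty, and $t'=t_*-1$ on $B$. Whether $t$ is regular, and which columns are tested, are both decided before $\zeta^t$ is drawn.

Define

$$W_j^t=\bar w_j^t+(w_j^t)^2/\bar w_j^t,\qquad W^t=\sum_jW_j^t,$$

so that $W^0=2$. If $w_j^t=\omega\,w_j^{t-1}$, then

$$W_j^t\le\bar w_j^{t-1}+\omega^2(w_j^{t-1})^2/\bar w_j^{t-1}. \tag{10}$$

Indeed, this is an equality when the running maximum is unchanged. Otherwise $W_j^t=2\omega w_j^{t-1}$, and (10) is the inequality between the arithmetic and geometric means.

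Consider a regular iteration $t$, and condition on everything that precedes the draw of $\zeta^t$. Then $y_j^t\sim N(\mu_j,1)$, where $\mu_j=a_j^TH_tb/(\sigma_t\nu_j^t)$. There are three cases.

- If $j$ is not tested, $W_j$ does not change.
- If $j$ is tested and $|\mu_j|\le h/2$, then $P(|y_j^t|\ge h)\le e^{-h^2/8}=e^{-5r/2}$. Hence $E\omega^2\le\frac14+e^{-r/2}<1$, and by (10), $W_j$ does not increase in expectation.
- If $j$ is tested and $|\mu_j|>h/2$, then by (10), $W_j$ increases by at most $F^2w_j^{t-1}$.

By Propositions 4(i) and 1(iii), the columns in the third case have total weight at most

$$\frac4{h^2}\sum_j\tau_j^t\mu_j^2=\frac{4}{h^2\sigma_t^2}\sum_j\gamma_j^t(a_j^TH_tb)^2\le\frac{b^TH_tb}{10\,\sigma_t^2}.$$

Summing over the regular iterations up to a finite horizon and applying Fatou's lemma, we get

$$EW^{t'}\le2+\frac{F^2}{10}\,E\sum_{t=1}^{t'}\frac{b^TH_tb}{\sigma_t^2}. \tag{11}$$

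Since $|\bar x_i|\le1$, $\|\xi\|\le\delta$ and $H_t\preceq I$,

$$b^TH_tb\le2k\sum_{i\in S}(\nu_i^t)^2+2\delta^2 .$$

By (7) and regularity, $\sum_{t=1}^{t'}(\nu_i^t)^2/\sigma_t^2\le\Lambda$ for each $i\in S$. With Proposition 4(iv), the expectation on the right of (11) is therefore at most

$$2k^2\Lambda+\frac{2\delta^2}{\sigma_*^2}\le\frac{4k^2\Lambda}{\eta\varepsilon^2}.$$

On $B$, Proposition 4(iii) gives $d(\gamma^{t_*})\le2W^{t'}$. Thus

$$E[d(\gamma^{t_*})\mathbf 1_B]\le4+0.8\,\frac{F^2k^2\Lambda}{\eta\varepsilon^2}.$$

The claim follows because $F^2>20$. ■

**PROPOSITION 7** *Let $s_0=F^2k^2\Lambda/(\eta\varepsilon)^2$. The probability that $G$ occurs and at least one of the inequalities*

$$|T|\le s_0,\qquad\operatorname{dist}(A\bar x,V_T)\le\varepsilon\delta$$

*fails is at most $3\eta$.*

*Proof* On $B$, relation (7) gives $(\nu_i^{t_*})^2\le\Lambda\sigma_{t_*}^2\le\Lambda\sigma_*^2$ for $i\in S$. Hence, on $G\cap B$,

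$$(A\bar x)^TH_{t_*}A\bar x\le\Big(\sum_{i\in S}\nu_i^{t_*}\Big)^2\le k^2\Lambda\sigma_*^2=\eta\varepsilon^2\delta^2 .$$

By Proposition 2 and Markov's inequality, the probability that $G\cap B$ occurs and the second inequality fails is at most $\eta$. By Propositions 2 and 6, the same holds for the first inequality. Proposition 5 accounts for the remaining $\eta$. ■

## 5. The RR algorithm with unknown scales

When the $\rho_i$ are unknown and of very different sizes, we offer the algorithm each column at several scales. Let $R\ge1$ be a known bound with $\rho_i\|a_i\|\le R\delta$ for all $i\in S$. Put

$$L=\lceil\log_2(4kR/\varepsilon)\rceil,\qquad N=nL.$$

### 5.1 *RR algorithm with unknown scales (RR-US)*

(1) Form the dictionary with the $N$ columns $2^{-l}R\delta\,a_j/\|a_j\|$, for $j=1,\dots,n$ and $l=0,\dots,L-1$.

(2) Run Algorithm RR on this dictionary and $b$. Take $\sigma_*$ from (9), with $(n,\phi,\delta,\varepsilon,\eta)$ replaced by $(N,2\phi,2\delta,\varepsilon/4,\eta/3)$.

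(3) Let $T$ be the set of indices $j$ of which some copy was selected. Return a minimizer $\hat x$ of $\|Ax-b\|$ among the vectors supported on $T$.

**THEOREM 1** *There is an absolute constant $C$ with the following property. Let $A$ be any matrix with non-zero columns, and let Assumption 1 hold. Let $\delta>0$, $\varepsilon,\eta\in(0,1]$ and $r\ge2$, and let $R$ and $N$ be as above. Put*

$$s=\frac{e^{2r}}{\varepsilon^2}\Big(\frac{2k\phi\,N^{1/r}}{\eta}\Big)^{C\ln r}. \tag{12}$$

*Then, with probability at least $P(G)-\eta$ over the data and the draws of the algorithm, RR-US returns $T$ and $\hat x$ with*

$$\|\hat x\|_0\le|T|\le s,\qquad\operatorname{dist}(A\bar x,V_T)\le\varepsilon\delta,\qquad\|A\hat x-b\|\le\|\xi\|+\varepsilon\delta\le(1+\varepsilon)\delta .$$

*Its expected running time in real arithmetic is polynomial in $m$, $n$, $r$ and $\ln(2k\phi R/(\varepsilon\eta))$.*

*Proof* Let $S'=\{i\in S:\rho_i\|a_i\|>\varepsilon\delta/(2k)\}$, and move the other terms into the noise:

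$$\xi'=\xi+\sum_{i\in S\setminus S'}\bar x_ia_i .$$

On $G$ the moved terms have total norm at most $\varepsilon\delta/2$, so $\|\xi'\|\le2\delta$.

The scales $2^{-l}R\delta$ run from $R\delta$ down to at most $\varepsilon\delta/(2k)$. So for each $i\in S'$ there is a scale $c_i$ with

$$\rho_i\|a_i\|\le c_i<2\rho_i\|a_i\|.$$

Write $\bar x_ia_i$ as $x_i'$ times the copy of $a_i$ at this scale, that is, $x'_i=\bar x_i\|a_i\|/c_i$. On $G$ we have $|x_i'|\le1$.

Given $\xi$ and the other components of $\bar x$, the density of $x_i'$ is at most $2\phi$. The vector $\xi'$ and the other $x_j'$ are functions of these variables, so the bound also holds given $\xi'$ and the other $x'_j$.

Proposition 7 therefore applies to the enlarged dictionary with the parameters of Step 2. With probability at least $P(G)-\eta$, the event $G$ occurs and

$$|T|\le\frac{144F^2k^2\Lambda}{\eta^2\varepsilon^2},\qquad\text{where }\ \Lambda=\Big(\frac{30e^4k\phi N^{2/r}}{\eta}\Big)^{6\ln(2000r)}, \tag{13}$$

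while $\sum_{i\in S'}\bar x_ia_i$ lies within $\varepsilon\delta/2$ of $V_T$. Adding back the moved terms gives $\operatorname{dist}(A\bar x,V_T)\le\varepsilon\delta$. Then

$$\|A\hat x-b\|=\operatorname{dist}(b,V_T)\le\|\xi\|+\varepsilon\delta.$$

Since $\ln(2000r)\le12\ln r$, the bound in (13) is at most (12) for a suitable $C$. The running time follows from Proposition 4(v), with $\sigma_0=R\delta$. ■

No coherence, rank or conditioning parameter of $A$ appears in (12). The signal-to-noise bound $R$ enters only through $N=O(n\ln(4kR/\varepsilon))$.

## 6. Consequences

### 6.1 *Choice of the parameter*

**COROLLARY 1** *In Theorem 1, let $n\ge3$, $\kappa=k\phi/(\varepsilon\eta)\le n$, and $\ln R\le n^c$ for a constant $c$.*

(i) *For each fixed $\alpha\in(0,1/2]$, a constant $r$ gives $s=O(\kappa^{O(\ln(1/\alpha))}n^\alpha)$.*

(ii) *With $\bar\kappa=\max\{\kappa,e^{\sqrt{\ln n}}\}$ and $r=1+\ln n/\ln\bar\kappa$, we have*

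$$s\le\bar\kappa^{\,O(\ln(1+\ln n/\ln\bar\kappa))}.$$

*In particular, $\kappa=n^{o(1)}$ implies $s=n^{o(1)}$.*

*Proof* We have $N=n^{O(1)}$. For (i), choose $r$ so that $N^{C\ln r/r}\le n^\alpha$. This is possible with $\ln r=O(\ln(1/\alpha))$.

For (ii), we have $2\le r\le1+\ln\bar\kappa$ and $N^{1/r}\le\bar\kappa^{O(1)}$, so (12) gives the bound. If $\kappa=n^{o(1)}$, then $r\to\infty$ and $s\le n^{O(\ln r/r)}$. ■

In the next three corollaries we suppose, for simplicity, that $|\bar x_i|\le\rho_i$ holds surely.

### 6.2 *Exact recovery*

**COROLLARY 2** *Let $A$ be an integer matrix and $\Delta=\max_j\|a_j\|$. Let Assumption 1 hold with $\xi=0$ and $\rho_-\le\rho_i\le\rho_+$, where $\rho_\pm>0$ are known. Run RR-US with*

$$\varepsilon=1,\qquad\delta=\frac{\eta\rho_-}{2^{n+1}\phi\Delta^m},\qquad R=\frac{\rho_+\Delta}{\delta}.$$

*With probability at least $1-2\eta$, we have $A\hat x=b$ and $\|\hat x\|_0\le s$. If moreover any $s+k$ or fewer columns of $A$ are linearly independent, then on this event $\hat x=\bar x$, which is the unique sparsest solution.*

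*Proof* Fix a set $T$ such that $a_i\notin V_T$ for some $i\in S$, and let $\ell=\operatorname{dist}(a_i,V_T)$. The number $\ell^2$ is a ratio of two positive integer Gram determinants. By Hadamard's inequality, $\ell\ge\Delta^{-m}$.

Project $A\bar x$ onto the direction of the component of $a_i$ orthogonal to $V_T$. This shows that, given the other coefficients, $\operatorname{dist}(A\bar x,V_T)\le\delta$ confines $\bar x_i$ to an interval of length $2\delta/\ell$. That event has probability at most $2\phi\delta\Delta^m/\rho_-=\eta2^{-n}$.

By a union bound over $T$ and Theorem 1, with probability at least $1-2\eta$ the returned set has $|T|\le s$ and $a_i\in V_T$ for all $i\in S$. Then $A\hat x=b$. The last assertion holds because $\hat x-\bar x$ is a null vector of $A$ with at most $s+k$ non-zero components, and $s\ge k$. ■

Here $\ln R$ is polynomial in the encoding length of $A$ and of the parameters.

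### 6.3 *Sparse linear regression*

**COROLLARY 3** *There is an absolute constant $C'$ with the following property. Let Assumption 1 hold, with $\xi\sim N(0,\varsigma^2I_m)$ independent of $\bar x$. Run RR-US with $\delta=2\varsigma\sqrt m$. If $m\ge C's\ln(2n/\eta)/\varepsilon^2$, then with probability at least $1-3\eta$,*

$$\frac1m\|A\hat x-A\bar x\|^2\le5\varepsilon^2\varsigma^2 .$$

*Proof* Let $P_T$ be the orthogonal projection onto $V_T$. Since $A\hat x=P_Tb$,

$$\|A\hat x-A\bar x\|^2=\operatorname{dist}(A\bar x,V_T)^2+\|P_T\xi\|^2 .$$

By Proposition A2, $P(G)\ge1-e^{-m/2}\ge1-\eta$. So, with probability at least $1-2\eta$, we have $|T|\le s$ and the first term is at most $4\varepsilon^2\varsigma^2m$.

There are at most $(n+1)^s$ sets of size at most $s$. By Proposition A2, with probability at least $1-\eta$ all of them satisfy

$$\|P_T\xi\|\le\varsigma\Big(\sqrt s+\sqrt{2s\ln(n+1)+2\ln(1/\eta)}\Big).$$

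For $C'$ large enough, this is at most $\varepsilon\varsigma\sqrt m$. ■

Under the hypotheses of Corollary 1 with $\kappa=n^{o(1)}$, it follows that $n^{o(1)}$ observations suffice for every design and every support.

### 6.4 *Noise that depends on the coefficients*

Assumption 1 prevents the noise from being tailored to $\bar x$. This restriction can be dropped at the price of a larger residual.

**COROLLARY 4** *Let $\bar x$ satisfy Assumption 1 with $\xi=0$. Let $b=A\bar x+\xi'$, where $\xi'$ depends arbitrarily on $\bar x$ and $\|\xi'\|\le\delta'$. Let $R\ge1$ satisfy $\rho_i\|a_i\|\le R\delta'$ for all $i\in S$. Run RR-US with $\varepsilon=1$ and $\delta=\delta'\sqrt{s/\eta}$. With probability at least $1-2\eta$,*

$$\|\hat x\|_0\le s,\qquad\|A\hat x-b\|\le(1+\sqrt{s/\eta})\,\delta' .$$

*Proof* Step 2 of RR-US uses $\sigma_*^2=\eta\delta^2/(12k^2\Lambda)$. Since $s$ is at least the bound in (13), we have $\delta'\le\eta\sigma_*$.

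Fix $(\bar x,\xi')$, and compare the runs on $A\bar x$ and on $A\bar x+\xi'$. The set $T$ depends on the right-hand side only through the observations $b^t$ with $t<t_*$. By the chain rule and Proposition 4(iv), the Kullback–Leibler divergence between the two laws of $T$ is at most

$$\frac12E\sum_{1\le t<t_*}\frac{\xi'^TH_t\xi'}{\sigma_t^2}\le\frac{\delta'^2}{2\sigma_*^2}\le\frac{\eta^2}2 .$$

By Pinsker's inequality, their total variation distance is at most $\eta$. Theorem 1 applies to the first run. So in the second run, with probability at least $1-2\eta$, we have $|T|\le s$ and $\operatorname{dist}(A\bar x,V_T)\le\delta$. ■

### 6.5 *Comments on the algorithm*

The method has the following strengths.

- Its guarantee is global, and it holds for every dictionary and every support.
- The coefficients may have widely different magnitudes.
- Each iteration needs only weighted least-squares computations.
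- No variable is eliminated before the last step, so early mistakes are not permanent.

It also has limitations.

- The constants in (13) are large. The result is asymptotic, and we make no claim about practical performance.
- The bound is not polynomial in $k$ and $\ln n$. Even for very small $k$, Corollary 1(ii) gives only $\exp(O(\sqrt{\ln n}\,\ln\ln n))$.
- Outside the last assertion of Corollary 2, $\hat x$ need not be a sparsest solution.
- Assumption 1 excludes coefficients whose only randomness is a sign.

## 7. Conclusions and future work

A small random perturbation of the coefficients is enough to find sparse approximations over an arbitrary dictionary, whatever the support. Under the hypotheses of Corollary 1, with fixed perturbation size, accuracy and failure probability, a representation with $n^{o(1)}$ terms leads in polynomial time to one with $n^{o(1)}$ terms and almost the same residual. The proof combines a non-separable concave formulation with a noise schedule that detects the presence of a column while revealing little about its coefficient.

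Three questions remain. The first is whether $\mathrm{poly}(k,\ln n)$ components can be reached in this model. The second is whether random signs suffice. The third is whether a similar guarantee holds for other convex constraints considered in [19].

## References

[1] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, J. Mach. Learn. Res. 22(122) (2021), pp. 1–47.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35 (2006), pp. 855–881.

[3] E. Candès, J. Romberg, and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math. 59 (2006), pp. 1207–1223.

[4] G. Chandrasekaran, R. Meka, and K. Stavropoulos, *Sparse linear regression is easy on random supports*, arXiv preprint, 2025.

[5] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.

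[6] M. Dereziński, F. Liang, and M.W. Mahoney, *Exact expressions for double descent and implicit regularization via surrogate random design*, Proc. NeurIPS, 2020.

[7] I. Diakonikolas, J. Park, and C. Tzamos, *ReLU regression with Massart noise*, Proc. NeurIPS, 2021.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, *Preserving statistical validity in adaptive data analysis*, Proc. STOC, 2015.

[9] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. 65 (2002), pp. 612–625.

[10] D. Foster, H. Karloff, and J. Thaler, *Variable selection is hard*, Proc. COLT, 2015.

[11] D. Gamarnik, E.C. Kızıldağ, and I. Zadik, *Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection*, IEEE Trans. Inform. Theory 67 (2021).

[12] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, Proc. COLT, 2013.

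[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *On the power of preconditioning in sparse linear regression*, Proc. FOCS, 2021.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, *Feature adaptation for sparse linear regression*, Proc. NeurIPS, 2023.

[15] H. Lin, V. Mirrokni, and D.P. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.

[16] O.L. Mangasarian, *Machine learning via polyhedral concave minimization*, in *Applied Mathematics and Parallel Computing*, Physica-Verlag, 1996, pp. 175–188.

[17] M. Mutný, M. Dereziński, and A. Krause, *Convergence analysis of block coordinate algorithms with determinantal sampling*, Proc. AISTATS, 2020.

[18] B.K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput. 24 (1995), pp. 227–234.

[19] F. Rinaldi, *Concave programming for finding sparse solutions to problems with convex constraints*, Optim. Methods Softw. (2010), DOI: 10.1080/10556788.2010.511668.

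[20] D.A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM 51 (2004), pp. 385–463.

[21] M.E. Tipping, *Sparse Bayesian learning and the relevance vector machine*, J. Mach. Learn. Res. 1 (2001), pp. 211–244.

[22] D. Wipf and S. Nagarajan, *Iterative reweighted $\ell_1$ and $\ell_2$ methods for finding sparse solutions*, IEEE J. Sel. Top. Signal Process. 4 (2010), pp. 317–329.

[23] C.-H. Zhang and T. Zhang, *A general theory of concave regularization for high-dimensional sparse estimation problems*, Statist. Sci. 27 (2012), pp. 576–593.

## Appendix: Standard probabilistic inequalities

The proofs use the following classical facts.

**PROPOSITION A1** (Ville's inequality) *If $(\Phi_t)$ is a non-negative supermartingale with constant $\Phi_0>0$, then $P(\sup_t\Phi_t\ge u\Phi_0)\le1/u$ for every $u\ge1$.*

**PROPOSITION A2** *Let $v\ge0$. If $g\sim N(0,1)$, then $P(|g|\ge v)\le e^{-v^2/2}$. If $g\sim N(0,I_p)$, then $P(\|g\|\ge\sqrt p+v)\le e^{-v^2/2}$.*

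**PROPOSITION A3** (see [5]) *The Kullback–Leibler divergence between $N(\mu,\Sigma)$ and $N(\mu',\Sigma)$ is $\frac12(\mu-\mu')^T\Sigma^{-1}(\mu-\mu')$. The divergence satisfies the chain rule and does not increase under a common randomized map. Two laws with divergence $D$ are at total variation distance at most $\sqrt{D/2}$ (Pinsker's inequality).*
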